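# Spectral Radius Tests and Limit Cycles in Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Keywords:** Anticoordination Games, Competitive Systems, Fictitious Play, Limit Cycles, Spectral Radius, Stochastic Approximation

### Abstract

Benaïm and Hirsch (1997) state that stochastic fictitious play approaches equilibrium in irreducible 3-player, 2-strategy anticoordination games, provided the Jacobian of the Nash map has spectral radius below 2 at every state. We show that this is false. Such a game can have a unique equilibrium and arbitrarily many attracting cycles, each reached with positive probability.

We then ask what a test of this kind can prove for 2-strategy games with additive payoff shocks. Without a structural assumption, no bound on the spectral radius suffices once there are three players. In an explicit entry game with bounded shocks the spectral radius is identically zero, and from a specified first round, play almost surely converges to a cycle. For anticoordination games with four or more players, the optimal bound is exactly 1. For three players it lies in $[1,2)$; we do not determine its value.

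The bound 2 is correct and optimal for all 3-player games in this class if the rows of the Jacobian are allowed to be evaluated at different states.

## 0 Introduction

To use a learning process as a foundation for equilibrium, one would like to tell from the data of a game whether the process settles down. In the stochastic fictitious play of Fudenberg and Kreps (1993), long run behavior is governed by the differential equation
$$\frac{dx}{dt}=F(x)=-x+\nu(x),$$
where the *Nash map* $\nu$ gives the players' choice probabilities at the beliefs $x$. Its Jacobian $D\nu(x)$ measures how strongly the players react to one another. It is natural to hope that weak feedback rules out cycles.

Benaïm and Hirsch (1997), cited below as BH, proposed such a test. Their Theorem 5.9(b) concerns irreducible generalized anticoordination games with three players and two strategies. It asserts that if $D\nu(x)$ has spectral radius less than 2 at every state, then almost surely every limit point of the empirical frequencies is an equilibrium. (All references to BH are to the version of October 31, 1997.) This raises three questions:

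(i) Is 2 the right constant?

(ii) Can the anticoordination assumption be removed, perhaps with a smaller constant?

(iii) What happens with more players?

### The Main Results

The answer to (i) is negative. Theorem 2.1 gives games that satisfy all the hypotheses of the test, have a unique equilibrium, and have arbitrarily many attracting cycles. The examples survive small changes of the payoffs.

The answer to (ii) is also negative, whatever the constant. Theorem 3.1 treats a 3-player entry game, started from a round in which one player enters. With bounded shocks, $D\nu(x)^2=0$ at every state and play converges almost surely to a cycle. With small logit or Gaussian shocks, the spectral radius is exponentially small and the probability of cycling is exponentially close to 1.

Theorem 4.1 answers (iii) and supplies a valid test for three players. Let $\rho_{\max}$ be the largest spectral radius of $D\nu(x)$. Let $\rho_{\rm row}$ be the largest spectral radius obtained when the entries are replaced by their absolute values and each row is evaluated at a state of its own. For 2-strategy games with additive shocks, the table gives the supremum of the numbers $c$ such that a radius below $c$ guarantees approach to the set of equilibria.

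| Radius and class of games | 2 players | 3 players | 4 or more |
|---|---|---|---|
| $\rho_{\max}$, all games | $\infty$ | $0$ | $0$ |
| $\rho_{\max}$, anticoordination games | $\infty$ | in $[1,2)$ | $1$ |
| $\rho_{\rm row}$, either class | $\infty$ | $2$ | $1$ |

The 2-player column is Theorem 2.2 of BH. One entry remains undetermined, and our counterexamples for that entry have $\rho_{\max}$ close to 2.

### Earlier Work

Convergence is known for several structural classes of games; see Hofbauer and Sandholm (2002) and, for supermodular games, Benaïm and Faure (2012). The standard 3-player example of nonconvergence is the matching game of Jordan (1993), analyzed under noise in BH. There the nonconvergence comes from an unstable equilibrium, and so it is visible in the Jacobian. In Theorems 2.1 and 3.1 the matrix $DF(x)$ is stable at every state.

This connects our examples with the Markus–Yamabe problem, which asks whether everywhere stable Jacobians force global stability. A counterexample with a periodic orbit in dimension four is due to Bernat and Llibre (1996), and one with unbounded orbits in dimension three to Cima *et al.* (1997). Castañeda and Rebollo-Perdomo (2026) recently obtained periodic orbits in dimension three, answering Problem 19 of Gasull (2020). The preprint arXiv:2612.10134 gives a related linear-threshold network with an attracting cycle.

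Thus it is known that stable Jacobians and cycles can coexist in $\mathbf R^3$. Our task is to produce them in a game. Each $\nu_i$ must then be a distribution function of a multilinear form in the opponents' frequencies. For question (i) it must also decrease in each of those frequencies.

### Outline of Contents

Section 1 describes the model and the results we quote. Section 2 presents the anticoordination counterexample. Section 3 analyzes the entry game. Section 4 proves the valid tests and their optimality. Section 5 gives the proof of Theorem 2.1.

## 1 Two-Strategy Games with Additive Shocks

There are $n$ players, each with actions 0 and 1. The state $x(k)\in S=[0,1]^n$ lists the frequencies with which they have used action 1 in the first $k$ rounds. The actions in the first round are given.

Let $D_i(x)$ be player $i$'s expected gain from action 1 over action 0 against the mixed strategies $x$. It does not depend on $x_i$ and is affine in each other variable. Every such function comes from a payoff table: give action 0 the payoff 0, and give action 1 the values of $D_i$ at the vertices of $S$.

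In round $k+1$, player $i$ uses action 1 exactly when
$$\xi_i(k+1)<D_i(x(k)).$$

**Hypothesis 1.1** *The shock vectors $\xi(k)$ are independent and identically distributed over time. Each $\xi_i$ has a finite mean and a $C^1$ distribution function $K_i$.*

This hypothesis is in force throughout. The model is that of Section 5 of BH. Subtracting a constant from both $\xi_i$ and $D_i$ gives shocks of mean zero, as required there.

The Nash map is $\nu_i(x)=K_i(D_i(x))$. This formula defines a bounded $C^1$ map on $\mathbf R^n$, so $F=-x+\nu$ generates a $C^1$ flow $\Phi_t$. The cube $S$ is forward invariant. By an *equilibrium* we mean a zero of $F$, that is, a Nash distribution equilibrium. One exists by Brouwer's theorem.

A game is an *anticoordination game* if $\partial D_i/\partial x_j\le0$ on $S$ for all $i\ne j$. It is *strict* if all these inequalities are strict. A strict anticoordination game is an irreducible generalized anticoordination game in the terminology of BH.

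Let $L$ be the set of limit points of $\{x(k)\}$. We call the game *convergent* if, for every first round, $L$ almost surely consists of equilibria.

**Definition 1.2** Writing $\rho$ for the spectral radius, put
$$\rho_{\max}=\max_{x\in S}\rho(D\nu(x)),\qquad
\rho_{\rm row}=\max_{x^{1},\dots,x^{n}\in S}\ \rho\left(\Big[\,\Big|\frac{\partial\nu_i}{\partial x_j}(x^{i})\Big|\,\Big]_{i,j}\right).$$
Clearly $\rho_{\max}\le\rho_{\rm row}$.

We use the following known results. The first collects Theorem 3.3, Corollary 3.4, and Theorems 4.7 and 4.5 of BH; see also Benaïm (1996) and Pemantle (1990). None of these depends on Theorem 5.9 of BH.

**Theorem 1.3**

(a) *Almost surely $L$ is compact, connected and invariant, and the flow on $L$ has no proper attractor. In particular, $L$ lies in any attractor whose basin it meets.*

*Suppose further that the players' shocks are independent and have positive densities. Then:*

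(b) *Every attractor in $S$ contains $L$ with positive probability.*

(c) *If $F$ is $C^2$, and $DF(x_*)$ has an eigenvalue with positive real part at an equilibrium $x_*$, then $\mathsf P\{x(k)\to x_*\}=0$.*

By invariance, if $L$ lies in a periodic orbit then it equals that orbit.

**Theorem 1.4 (Gale and Nikaidô, 1965)** *Let $H:S\to\mathbf R^n$ be $C^1$, and suppose that every principal minor of $DH(x)$ is positive for all $x\in S$. Then $H$ is injective. Moreover, if $a\le b$ and $H(b)\le H(a)$ coordinatewise, then $a=b$.*

## 2 Cycles in Three-Player Anticoordination Games

**Theorem 2.1** *For every $m\ge1$ there is a strict anticoordination game with three players, whose shocks are independent with a common positive real analytic density, such that:*

(i) *$\rho_{\max}<2$.*

(ii) *There is exactly one equilibrium, and at every $x\in S$ all eigenvalues of $DF(x)$ have negative real part.*

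(iii) *$F$ has at least $m$ hyperbolic attracting periodic orbits, and each of them equals $L$ with positive probability.*

*These properties persist under all sufficiently small changes of the payoffs.*

The proof is postponed to Section 5. The theorem contradicts both conclusions of Theorem 5.9 of BH under its hypothesis (b). It does not concern hypothesis (a) of that theorem, which covers coordination games.

**Remark 2.2** The argument in BH aims to show that the flow decreases area on an invariant surface. Volume contracts at rate 3, so it would suffice to know that the transverse direction contracts at a rate less than 3. This is their inequality (52), which is justified by analogy with an earlier estimate involving an operator norm. However, a bound on the spectral radius at each point of an orbit does not control the variational equation along it, because the eigenvectors move. Our construction makes them move by means of a three-way interaction term in the payoffs.

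**Remark 2.3** The equilibrium in Theorem 2.1 is an attractor, so it too is selected with positive probability. Whether the players settle down therefore depends on the history of the shocks.

## 3 An Entry Game with Spectral Radius Zero

Three players, labeled modulo 3, decide whether to enter a market (action 1). Staying out pays 0. An entrant pays a random fee $\xi_i$. She receives 120 if her predecessor $i-1$ enters, and she also loses $120^2$ if both opponents enter. In the coordinates $y=120x$,
$$D_i=y_{i-1}(1-y_{i+1}).$$
If the fees have the common distribution function $K$, the differential equation is
$$\frac{dy_i}{dt}=-y_i+120\,K\big(y_{i-1}(1-y_{i+1})\big).\tag{1}$$
In this section the fees of different players need not be independent.

**Theorem 3.1** *Suppose that only player 1 enters in the first round.*

(a) *Let the fees have a common $C^1$ density supported in $[2,3]$. Then $D\nu(x)^2=0$ for all $x\in S$, and the equilibrium is unique. There is a hyperbolic attracting periodic orbit $\Gamma$ such that $L=\Gamma$ almost surely.*

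(b) *Let each fee be distributed as $5/2+\varepsilon\eta$, where $\eta$ is standard logistic or standard normal. There is $c>0$ such that, for all small $\varepsilon>0$, the equilibrium is unique and $\rho_{\max}\le e^{-c/\varepsilon}$. Moreover, there is a hyperbolic attracting periodic orbit $\Gamma$ with*
$$\mathsf P\{L=\Gamma\}\ge1-e^{-c/\varepsilon}.$$

*In both cases each coordinate $x_i$ takes every value in $[1/120,1/5]$ along $\Gamma$.*

Adding players who neither affect nor react to the others gives examples for every $n\ge3$.

The idea is that the players are sensitive to their beliefs in three disjoint cylinders, one parallel to each axis. The Jacobian at a single state then sees no feedback, although an orbit visits the cylinders in turn. Disjoint tubes of this kind are familiar from the Mikado flows of Daneri and Székelyhidi (2017).

To treat both cases together, put $K_0=K$ in case (a). In case (b), fix a smooth cutoff with values in $[0,1]$, supported in $[2,3]$ and equal to 1 on $[9/4,11/4]$. Multiply the fee density by this cutoff, normalize, and let $K_0$ be the resulting distribution function. Set
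$$\delta=\|K-K_0\|_{C^1(\mathbf R)},\qquad B=1+\sup|K_0'|+\sup|K_0''|.$$
In case (a), $\delta=0$. In case (b), $B=O(\varepsilon^{-2})$ and $\delta=O(e^{-c'/\varepsilon})$ for some $c'>0$. Implied constants in this section do not depend on $\varepsilon$.

### The Jacobian and the Equilibrium

For $y\in[0,120]^3$, the inequality $D_i\ge2$ forces $y_{i-1}\ge2$ and $y_{i+1}<1$. Since $i+2\equiv i-1$, it cannot hold for both $i$ and $i+1$. Hence:
$$\text{at each state, at most one player has }D_i\ge2.\tag{2}$$

Let $N$ be the Jacobian of the Nash map for $K_0$. By (2) it has at most one nonzero row. Its diagonal is zero, so $N^2=0$. Since $N=O(B)$ and $D\nu=N+O(\delta)$, we get
$$\rho_{\max}^2\le\max_S\|(D\nu)^2\|=O(\delta B).$$
This proves the assertions about the Jacobian.

At an equilibrium, each player with $D_j<2$ has $y_j\le120\delta$. By (2) at most one player $i$ is not of this kind, and for her $D_i\le y_{i-1}\le120\delta<2$, a contradiction. So every equilibrium lies in the box $0\le y_j\le120\delta$. On this box $\|D\nu\|=O(\delta)<1$, so the equilibrium is unique.

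### The Periodic Orbit

Let $\Omega=[24,120]\times[0,1]$, and define three sections
$$\Sigma_i=\{y:\ (y_{i-1},y_i,y_{i+1})=(1,r,s),\ (r,s)\in\Omega\}.$$

**Lemma 3.2** *In case (a), and in case (b) for small $\varepsilon$, there is a hyperbolic attracting periodic orbit $\Gamma$ that meets each $\Sigma_i$ and whose basin contains all three.*

**Proof** Put $(u,v,w)=(y_{i-1},y_i,y_{i+1})$. System (1) reads
$$\begin{aligned}
\dot u&=-u+120K(w(1-v)),\\
\dot v&=-v+120K(u(1-w)),\\
\dot w&=-w+120K(v(1-u)).
\end{aligned}\tag{3}$$
In the part of the cube where $u\le3/2$ and $v\ge119/120$, the arguments of $K$ in the first two equations are less than 2.

First take $K=K_0$. The solution from $(1,r,s)$ has $u=e^{-t}$ and $v=re^{-t}$ until slightly after time $\log r$. Integrating the third equation with the substitution $\theta=e^t/r$ gives
$$w(\log r)=\frac sr+\psi(r),\qquad
\psi(r)=120\int_{1/r}^1K_0\Big(\frac{\theta-1/r}{\theta^2}\Big)\,d\theta .$$
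Let $\xi$ have distribution function $K_0$. The integrand is the probability that $\xi\theta^2-\theta+1/r<0$. Both roots of this quadratic lie in $(1/r,1)$, so Fubini's theorem gives
$$\psi(r)=120\,\mathsf E\,\frac{\sqrt{1-4\xi/r}}{\xi}.$$
For $r\ge24$ and $2\le\xi\le3$, the square root lies in $[1/\sqrt2,1]$. Therefore
$$28<\psi\le60,\qquad 0<\psi'\le\frac{240\sqrt2}{24^2}<\frac35 .$$
The flow carries $\Sigma_i$ transversally to $\Sigma_{i+1}$ by the map
$$T(r,s)=\Big(\psi(r)+\frac sr,\ \frac1r\Big).$$
This map sends $\Omega$ into $[28,61]\times[1/120,1/24]$, which lies in the interior of $\Omega$. In the maximum norm, $\|DT\|\le3/5+1/24<2/3$. These bounds hold for every choice of $K_0$.

Now consider case (b). We compare each solution with the solution for $K_0$ that has the same initial point. In the region described after (3), the terms $K$ and $K'$ arising from the first two equations are at most $\delta$. Hence
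$$u=e^{-t}+O(\delta),\qquad v=re^{-t}+O(\delta),$$
and $v$ reaches 1 at time $\log r+O(\delta)$, with $\dot v=-1+O(\delta)$. By the third equation, the error in $w$ is $O(\delta B)$.

A solution $h=(\alpha,\beta,\gamma)$ of the variational equation, with $|h(0)|\le1$, satisfies
$$\dot\alpha=-\alpha+O(\delta|h|),\qquad \dot\beta=-\beta+O(\delta|h|),$$
$$\dot\gamma=-\gamma+120K'(v(1-u))\,\big((1-u)\beta-v\alpha\big).$$
The quantity $|\alpha|+|\beta|+|\gamma|/B$ has exponential growth rate $O(1+\delta B)=O(1)$. The passage time is bounded, so $|h|=O(B)$. It follows that the errors in $\alpha$ and $\beta$ are $O(\delta B)$. The error in $K'(v(1-u))$ is also $O(\delta B)$. Thus the error in $\gamma$ is $O(\delta B^2)$.

The derivative of the passage map is $h-(\beta/\dot v)(\dot u,\dot v,\dot w)$, evaluated at the hitting time. The passage map is therefore within $O(\delta B^2)$ of $T$ in the $C^1$ norm. For small $\varepsilon$ it is again a contraction of $\Omega$ into its interior.

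By cyclic symmetry, the passage map is the same for each $i$. Its third iterate is a return map to $\Sigma_i$, and its fixed point gives $\Gamma$. **QED**

### Sample Paths

Call a round *exceptional* if some fee falls outside $[2,3]$, and let $p$ be the probability of this. Let $\mathcal E$ be the event that, for every $k$, at most $k/12000$ of the first $k$ rounds are exceptional. The maximal ergodic inequality gives
$$\mathsf P(\mathcal E)\ge1-12000\,p.\tag{4}$$

**Lemma 3.3** *On $\mathcal E$, the limit set meets $\Sigma_1\cup\Sigma_2\cup\Sigma_3$.*

**Proof** The number $k\,y_i(k)$ is 120 times the number of entries by player $i$ up to time $k$. On $\mathcal E$, exceptional rounds contribute at most $k/100$ to it.

Say that time $k$ has *type $i$* if $y_{i-1}(k)\le1$ and $y_i(k)\ge24$. Time 1 has type 1. Suppose that $k$ has type $i$, and put
$$A=k\,y_i(k)\ge\max(24k,120).$$
Let $k'\le\infty$ be the first later time at which $y_i\le1$.

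While $y_i>1$ we have $D_{i-1}\le0$, so player $i-1$ enters only in exceptional rounds. For finite $j$ with $k\le j\le k'$ this gives
$$y_{i-1}(j)\le\frac kj+\frac1{100}<2.\tag{5}$$
Hence $D_i<2$ at these times, and player $i$ also enters only in exceptional rounds. So
$$\frac Aj\le y_i(j)\le\frac Aj+\frac1{100}.\tag{6}$$
It follows that $k'$ is finite, and that $A\le k'\le A/0.99+1\le1.02A$.

Let $j$ be an integer with $\theta=j/A\in[0.05,0.28]$. Then $k<j<k'$, and (5) and (6) give
$$D_{i+1}(x(j))\ge\frac1\theta\Big(0.99-\frac1{24\theta}\Big)>3.$$
The last inequality holds because the convex function $3\theta^2-0.99\theta+1/24$ is negative at both endpoints. So player $i+1$ enters in round $j+1$ unless that round is exceptional. There are at least $0.23A-1$ such integers $j$. Consequently
$$y_{i+1}(k')\ge\frac{120(0.23A-1)}{1.02A}-\frac1{100}>24.$$

Thus $k'$ has type $i+1$. We also have $1-1/k'<y_i(k')\le1$ and, by (5), $y_{i-1}(k')<1$. So $y(k')$ is within $1/k'$ of $\Sigma_{i+1}$. Induction gives infinitely many such times, and the sections are compact. **QED**

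By Lemmas 3.2 and 3.3 and Theorem 1.3(a), we have $L=\Gamma$ almost surely on $\mathcal E$. In case (a), $p=0$. In case (b), $p$ is exponentially small in $1/\varepsilon$. So (4) gives the stated probabilities. The last assertion of Theorem 3.1 holds because $\Gamma$ meets all three sections. This completes the proof.

**Remark 3.4** In case (a), statement (2) shows that two players never enter in the same round. Every entrant therefore loses her fee, and yet entry never stops.

## 4 Valid Tests and Their Optimal Constants

**Theorem 4.1**

(a) *Every 3-player game with $\rho_{\rm row}<2$ is convergent.*

(b) *Let $n$ be arbitrary. Suppose that $\rho_{\rm row}<1$, or that the game is an anticoordination game with $\rho_{\max}<1$. Then the equilibrium is unique, and $x(k)$ converges to it almost surely.*

(c) *Let $c>2$ if $n=3$, and let $c>1$ if $n\ge4$. There is a strict $n$-player anticoordination game, with independent logistic shocks and $\rho_{\rm row}<c$, in which $L$ almost surely contains points that are not equilibria.*

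Together with Theorems 2.1 and 3.1, this proves the table in the introduction.

Part (a) needs no assumption on the signs of the interactions. Its proof follows the area contraction method of Smith (1986) and Li and Muldowney (1995), and ends with a topological argument in the spirit of Hirsch and Pugh (1988). The first case of (b) is the usual contraction principle. The next lemma is a known property of matrix families with independently chosen rows; compare Blondel and Nesterov (2009).

**Lemma 4.2** *If $\rho_{\rm row}<c$, there is a positive vector $v$ such that*
$$\sum_j\Big|\frac{\partial\nu_i}{\partial x_j}(x)\Big|\,v_j\le c\,v_i\qquad\text{for all }i\text{ and all }x\in S.\tag{7}$$

**Proof** Add a small positive number to every entry of every matrix in the compact family defining $\rho_{\rm row}$, keeping all spectral radii below $c$. In the new family, choose a matrix with the largest spectral radius $\beta$, and let $v$ be its positive eigenvector.

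Suppose some admissible $i$th row had inner product with $v$ greater than $\beta v_i$. Substituting that row would give a positive matrix $M$ in the family with $Mv\ge\beta v$ and $Mv\ne\beta v$. The Perron–Frobenius theorem would then give $\rho(M)>\beta$, a contradiction. **QED**

### Proof of Part (a)

Choose $c<2$ and $v$ satisfying (7). The sets $S_t=\Phi_t(S)$ decrease with $t\ge0$. Their intersection $\Lambda$ is invariant and contains every invariant subset of $S$. Since $\operatorname{tr}DF=-3$, the volume of $S_t$ tends to zero.

The cross product $N$ of two solutions of the variational equation satisfies
$$\dot N=(\operatorname{tr}DF)N-DF^{\mathsf T}N=-2N-D\nu^{\mathsf T}N.$$
By (7), the norm $\sum_jv_j|N_j|$ decays at least as fast as $e^{-(2-c)t}$ along orbits in $S$. Hence the area of $\partial S_t$ also tends to zero.

Let $p\in\Lambda$ with $F(p)\ne0$. Take a $C^1$ flow box centered at $p$, with coordinates $(\theta,u,w)\in[-1,1]^3$ in which $F$ is a positive constant times $\partial/\partial\theta$. By invariance, $\Lambda$ meets the box in a set $[-1,1]\times C$.

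Any segment $\{(\theta,u)\}\times[-1,1]$ that meets $\Lambda$ either meets $\partial S_t$ or lies in $S_t$. So the set of such pairs $(\theta,u)$ has measure
$$O\big(\operatorname{area}(\partial S_t)+\operatorname{vol}(S_t)\big).$$
Letting $t\to\infty$ shows that the projection of $C$ to the $u$-axis has measure zero. The same holds for the $w$-axis. We may therefore choose an open rectangle $U$ containing the origin, with closure in $(-1,1)^2$, whose boundary misses $C$.

Define a map to $\mathbf R/\mathbf Z$ by $(\theta+1)/2$ on $[-1,1]\times U$, and by 0 elsewhere. It is continuous off the compact set $[-1,1]\times\partial U$. That set misses $\Lambda$, and hence misses $S_t$ for some $t$. As $S_t$ is homeomorphic to a cube, the map lifts to a continuous function $V:S_t\to\mathbf R$ with $V(p)=1/2$. Along orbits, $V$ is nondecreasing, and it is strictly increasing wherever its value is not an integer.

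Now let $\Lambda'\subset S$ be a compact invariant set containing $p$. For positive times, the flow maps $\Lambda'\cap\{V\ge1/2\}$ into its relative interior. This set contains $p$ but omits the points just before $p$ on its orbit. So it contains a proper attractor of the flow on $\Lambda'$.

Hence a compact invariant subset of $S$ with no proper attractor consists of equilibria. Theorem 1.3(a) finishes the proof. **QED**

### Proof of Part (b)

Let $\Lambda\subset S$ be a nonempty compact invariant set, and let $[a,b]$ be the smallest box containing it. At a point of $\Lambda$ where $x_i$ is largest or smallest, $F_i=0$. So both $a_i$ and $b_i$ are values of $\nu_i$ on $[a,b]$.

If $\rho_{\rm row}<1$, then (7) with some $c<1$ gives
$$\frac{b_i-a_i}{v_i}\le c\max_j\frac{b_j-a_j}{v_j}\qquad\text{for all }i.$$
Hence $a=b$.

In an anticoordination game $\nu$ reverses order, so $b\le\nu(a)$ and $\nu(b)\le a$. The map $H(x)=x+\nu(x)$ therefore satisfies $H(b)\le H(a)$. Its Jacobian is $I-A$, where $A=-D\nu\ge0$. If $\rho_{\max}<1$, every principal submatrix of $A$ has spectral radius less than 1, so all principal minors of $I-A$ are positive. Theorem 1.4 gives $a=b$.

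In both cases $\Lambda$ is a single point. Apply this to the union of $L$ and the set of equilibria. **QED**

### Proof of Part (c)

Let $M$ be a nonnegative matrix with zero diagonal. Put $q_i=2x_i-1$, $D_i=-(Mq)_i$ and $K_i(t)=(1+\tanh t)/2$. Then
$$\dot q_i=-q_i-\tanh (Mq)_i,\qquad \rho_{\rm row}=\rho_{\max}=\rho(M).$$
Call $M$ *regular* if $q=0$ is the only equilibrium and $I+M$ is invertible. By compactness and the implicit function theorem, regularity persists under small changes of $M$.

It suffices to find a regular $M$ with $\rho(M)<c$ such that $-I-M$ has an eigenvalue with positive real part. Indeed, adding a small positive number to each off-diagonal entry preserves these properties and makes the game strict. Theorem 1.3(c) then shows that almost surely $L$ is not the unique equilibrium.

For $n=3$, take $M=gP$, where $P$ is the cyclic shift and $2<g<c$. This is a form of Jordan's game. At an equilibrium, $q_1$ is a fixed point of the third iterate of the decreasing map $t\mapsto-\tanh(gt)$, so $q=0$. The eigenvalues of $-I-M$ are
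$$-1-g,\qquad -1+\frac g2\pm\frac{\sqrt{-3}}2\,g,$$
as required.

For $n=4$, let $P$ be the cyclic shift of order four. Start with $M=P^2+\delta P$, where $0<\delta<\min(1,c-1)$. Since $(\tanh t)/t\in(0,1]$, every equilibrium satisfies $(I+\operatorname{diag}(e)M)q=0$ for some $e\in(0,1]^4$. Expansion gives
$$\det(I+\operatorname{diag}(e)M)=(1-e_1e_3)(1-e_2e_4)+\delta^2\sum_{i<j<l}e_ie_je_l-\delta^4e_1e_2e_3e_4>0.$$
So $M$ is regular. Now replace it by $(1+\eta)P^2+\delta P$ with $\eta>0$ small. The new matrix is regular and has spectral radius $1+\eta+\delta<c$. The matrix $-I-M$ has the eigenvalues $\eta\pm\delta\sqrt{-1}$.

For $n>4$, append zero rows and columns to this matrix. **QED**

**Remark 4.3** Suppose that an anticoordination game has affine $D_i$, and that the functions $K_i'(D_i(x))$ attain their maxima over $S$ at a common state. Then $\rho_{\rm row}=\rho_{\max}$. For such 3-player games, the condition $\rho_{\max}<2$ of BH does imply that the game is convergent.

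## 5 Proof of Theorem 2.1

We perturb a linear system that has spectral radius 2 and a plane filled with periodic orbits. A quadratic perturbation lowers the spectral radius at second order, without changing the amplitudes of the orbits at that order. This leaves room for a further term that creates attracting cycles. Finally we turn the resulting system into a game.

### A Polynomial System

Indices are taken modulo 3, and $\langle\cdot\rangle$ denotes the average over $i$. Write $q\in\mathbf R^3$ as
$$q=z\mathbf 1+w,\qquad z=\langle q_i\rangle,\qquad w\in E=\{w:\langle w_i\rangle=0\},$$
and put $s=\langle w_i^2\rangle$. Let $\Pi$ be the orthogonal projection onto $E$.

Define $(Jw)_i=w_{i+1}-w_{i-1}$. On $E$ the map $J$ is skew-symmetric and $J^2=-3I$. Fix $\tau=9/10$ and $\omega=\sqrt3\,\tau$, and set
$$\ell_i=(1+\tau)q_{i+1}+(1-\tau)q_{i-1}=2z+\lambda_i,\qquad\lambda=-w+\tau Jw.$$
We shall use the identities
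$$\langle w_{i+1}w_{i-1}\rangle=-\frac s2,\qquad\langle\lambda_iw_i\rangle=-s,\qquad\langle\lambda_i^2\rangle=(1+\omega^2)s,\tag{8}$$
$$q_{i+1}q_{i-1}=z^2-zw_i+w_{i+1}w_{i-1}.\tag{9}$$

For an odd polynomial $\kappa$ and small $\varepsilon>0$, define
$$d_i=\ell_i-4\varepsilon q_{i+1}q_{i-1},\qquad g(t)=t+\varepsilon t^2+\varepsilon^2\kappa(t),\qquad G_i=g(d_i).$$
We study the system
$$\dot q=-q-G(q).\tag{10}$$
In powers of $\varepsilon$ we have $G=\ell+\varepsilon Q+\varepsilon^2C+O(\varepsilon^3)$, where
$$Q_i=\ell_i^2-4q_{i+1}q_{i-1},\qquad C_i=\kappa(\ell_i)-8\ell_iq_{i+1}q_{i-1}.$$
From (8) and (9),
$$Q_i=4\tau z(Jw)_i+\lambda_i^2-4w_{i+1}w_{i-1},\qquad\langle Q_i\rangle=3(1+\tau^2)s,\tag{11}$$
$$\langle\ell_iq_{i+1}q_{i-1}\rangle=2z^3+\langle\lambda_iw_{i+1}w_{i-1}\rangle.\tag{12}$$

**Lemma 5.1** *Uniformly for $q$ in a bounded set, $\rho(DG(q))=2+\varepsilon^2\rho_2(q)+O(\varepsilon^3)$, where*
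$$\rho_2(q)=-48z^2-\frac{24\tau^2(1+\tau^2)}{3+\tau^2}\,s+2\langle\kappa'(\ell_i)\rangle.\tag{13}$$

**Proof** The matrix $D\ell$ has the simple eigenvalue 2, with right eigenvector $\mathbf 1$ and left eigenvector $\langle\cdot\rangle$. On $E$ it acts as $-I+\tau J$, whose eigenvalues have modulus $\sqrt{1+\omega^2}<2$. So for small $\varepsilon$, the spectral radius of $DG$ is the continuation of the eigenvalue 2.

By (11), $DQ\,\mathbf 1=\partial_zQ=4\tau Jw$, which has average zero. Thus the first order correction to the eigenvalue vanishes. The first order correction to the eigenvector is
$$v=(3I-\tau J)^{-1}4\tau Jw=\frac{4\tau}{3+\tau^2}(Jw-\tau w)\in E.$$
The second order correction to the eigenvalue is $\langle DQ\,v\rangle+\langle DC\,\mathbf 1\rangle$. By (11), the first term is
$$6(1+\tau^2)\langle w_iv_i\rangle=-\frac{24\tau^2(1+\tau^2)}{3+\tau^2}\,s.$$
By (12), the second is $\partial_z\langle C_i\rangle=2\langle\kappa'(\ell_i)\rangle-48z^2$. **QED**

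To describe the dynamics, put
$$M_\kappa(b)=\frac1{2\pi}\int_0^{2\pi}b\cos\theta\ \kappa(b\cos\theta)\,d\theta.$$

**Lemma 5.2** *Suppose $b_0>0$, $M_\kappa(b_0)=0$ and $M_\kappa'(b_0)<0$. For small $\varepsilon>0$, system (10) has a hyperbolic attracting periodic orbit within $O(\varepsilon)$ of the circle*
$$z=0,\qquad 2(1+\omega^2)s=b_0^2.$$
*On this circle, $|\ell_i|\le b_0$ and $|q_i|\le b_0$.*

**Proof** Since $Q_i$ does not depend on $q_i$, the field $Q$ has divergence zero. By (11), $\langle Q_i\rangle$ does not depend on $z$. Hence the planar field $w\mapsto\Pi Q(w)$ on $E$ has divergence zero too. As $J$ is a multiple of a rotation through a right angle, there is a cubic polynomial $H$ on $E$ with
$$\Pi Q(w)=\frac{3\tau}2J\nabla H(w).$$
Put $V=s+\varepsilon H$, and note that $\nabla s=2w/3$.

With the substitution $z=\varepsilon Z$, system (10) becomes
$$\begin{aligned}
\dot Z&=-3Z-3(1+\tau^2)s+O(\varepsilon),\\
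\dot w&=-\frac{3\tau}2J\nabla V-\varepsilon^2\big(4\tau ZJw+\Pi C(w)\big)+O(\varepsilon^3).
\end{aligned}\tag{14}$$
The remainders are polynomials in $(w,Z,\varepsilon)$, so the estimates also hold for their derivatives in $(w,Z)$ on bounded sets.

The first term of $\dot w$ preserves $V$. Moreover $w\cdot Jw=0$, and
$$\langle w_i\lambda_iw_{i+1}w_{i-1}\rangle=w_1w_2w_3\langle\lambda_i\rangle=0.$$
Therefore
$$\dot V=-2\varepsilon^2\langle w_i\kappa(\lambda_i)\rangle+O(\varepsilon^3).\tag{15}$$

When $\varepsilon=0$, the equation $\dot w=-\tau Jw$ is a rotation with period $T=2\pi/\omega$. Along it, each $\lambda_i$ is a sinusoid of amplitude $b=\sqrt{2(1+\omega^2)s}$, and each $w_i$ has the smaller amplitude $\sqrt{2s}$. Also $\lambda=-w-\dot w$, which gives
$$-(1+\omega^2)w=\lambda-\dot\lambda.$$
The integral of $\dot\lambda_i\kappa(\lambda_i)$ over a period is zero. Hence
$$\int_0^T-2\langle w_i\kappa(\lambda_i)\rangle\,dt=\frac{2T}{1+\omega^2}M_\kappa(b).$$

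Take a section on which $w$ lies in a fixed ray of $E$. Near $V_0=b_0^2/(2+2\omega^2)$ we may use $(V,Z)$ as coordinates on it. By (14) and (15), the return map is
$$\begin{aligned}
V&\mapsto V+\varepsilon^2\big(\Psi(V)+O(\varepsilon)\big),\\
Z&\mapsto e^{-3T}Z-(1-e^{-3T})(1+\tau^2)V+O(\varepsilon),
\end{aligned}$$
with smooth remainders, where
$$\Psi(V)=\frac{2T}{1+\omega^2}M_\kappa\Big(\sqrt{2(1+\omega^2)V}\Big).$$
By assumption, $\Psi(V_0)=0$ and $\Psi'(V_0)<0$.

Divide the first fixed point equation by $\varepsilon^2$. At $\varepsilon=0$, the resulting pair of equations has the nondegenerate solution $V=V_0$, $Z=-(1+\tau^2)V_0$. The implicit function theorem gives a fixed point for small $\varepsilon$. The derivative of the return map there is
$$\begin{bmatrix}1+\varepsilon^2\Psi'(V_0)+O(\varepsilon^3)&O(\varepsilon^3)\\ O(1)&e^{-3T}+O(\varepsilon)\end{bmatrix}.$$
Its eigenvalues differ from the diagonal entries by $O(\varepsilon^3)$, so both lie in $(0,1)$. **QED**

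### Choice of Parameters

The linear map $\kappa\mapsto M_\kappa$ sends $t^{2j-1}$ to a positive multiple of $b^{2j}$. So there is an odd polynomial $\kappa_0$ with
$$M_{\kappa_0}(b)=-b^2\prod_{j=1}^{2m}(b^2-j^2).$$
The coefficient of $b^2$ is negative, so $\kappa_0'(0)<0$. At each of $b=2,4,\dots,2m$, this function vanishes with negative derivative.

Let $R=2m+2$, and take $\kappa=\mu\kappa_0$ with $\mu>0$. On a neighborhood of $q=0$ that does not depend on $\mu$, the last term of (13) is negative. On the rest of $[-R,R]^3$, the sum of the first two terms is bounded above by a negative constant. We can therefore fix $\mu$ so small that $\rho_2<0$ on all of $[-R,R]^3$.

By Lemmas 5.1 and 5.2, we can then fix $\varepsilon$ so small that the following hold.

(A) On $[-R,R]^3$ we have $\rho(DG)<2$, $|d_i|\le3R$, and $\partial d_i/\partial q_j>0$ for $j\ne i$.

(B) System (10) has $m$ distinct hyperbolic attracting periodic orbits in $(-R,R)^3$, along which $|d_i|<R-1$.

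(C) We have $g'>0$ on $[-3R,3R]$, and $|g|<R$ on $[-R+1,R-1]$.

(D) On $[-R,R]^3$,
$$\sum_{i<j}\frac{\partial G_i}{\partial q_j}\frac{\partial G_j}{\partial q_i}<1.$$

Condition (D) can be met because the sum equals $3(1-\tau^2)=0.57$ when $\varepsilon=0$.

### Construction of the Game

By (C), there is a smooth function $\hat g:\mathbf R\to(-R,R)$ with positive derivative such that:

- $\hat g=g$ on $[-R+1,R-1]$;
- $\hat g'\le g'$ on $[-3R,3R]$;
- $\hat g(t)\to\pm R$ exponentially fast as $t\to\pm\infty$.

Put
$$q_i=R(2x_i-1),\qquad D_i(x)=-d_i(q),\qquad K(t)=\frac12-\frac{\hat g(-t)}{2R}.$$
Each $D_i$ is affine in each opponent's frequency. By (A), these functions define a strict anticoordination game. The function $K$ is a distribution function with a positive smooth density and a finite mean. Give the players independent shocks with this distribution.

In the coordinates $q$, the differential equation of the game is
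$$\dot q_i=-q_i-\hat g(d_i).$$
It agrees with (10) near the orbits in (B), so these are hyperbolic attracting orbits of $F$.

The matrix $A=-D\nu(x)$ satisfies $0\le A\le DG(q)$ entrywise. The spectral radius is monotone on nonnegative matrices, so (A) gives assertion (i).

For (ii), write $A=[a_{ij}]$ and set
$$\sigma_2=\sum_{i<j}a_{ij}a_{ji},\qquad\sigma_3=a_{12}a_{23}a_{31}+a_{13}a_{32}a_{21}.$$
Then $\sigma_3\ge0$, and $0\le\sigma_2<1$ by (D). The characteristic polynomial of $DF=-I-A$ is
$$t^3+3t^2+(3-\sigma_2)t+(1-\sigma_2+\sigma_3).$$
Its coefficients are positive. Since $\rho(A)<2$, we also have
$$3(3-\sigma_2)-(1-\sigma_2+\sigma_3)=8-2\sigma_2-\sigma_3=\det(2I-A)>0.$$
By the Routh–Hurwitz criterion, all its roots have negative real part.

The principal minors of $-DF=I+A$ are $1$, $1-a_{ij}a_{ji}$ and $1-\sigma_2+\sigma_3$. All of them are positive, so the equilibrium is unique by Theorem 1.4.

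The inequalities $\rho(A)<2$ and $\sigma_2<1$, and the hyperbolic periodic orbits, persist under $C^1$-small changes of $\nu$ on $S$. We may therefore replace $K$ by its convolution with a Gaussian of small variance. The new density is positive and real analytic, and $A$ remains nonnegative. For the same reason, and because the anticoordination inequalities are strict, small changes of the payoffs preserve all these properties.

Finally, assertion (iii) follows from Theorem 1.3(a) and (b). **QED**

## 6 References

Benaïm, M. (1996): "A dynamical system approach to stochastic approximations", *SIAM Journal on Control and Optimization* **34**, 437–472.

Benaïm, M. & Faure, M. (2012): "Stochastic approximation, cooperative dynamics and supermodular games", *Annals of Applied Probability* **22**, 2133–2164.

Benaïm, M. & Hirsch, M.W. (1997): "Learning processes, mixed equilibria and dynamical systems arising from repeated games", manuscript of October 31. A later version appeared as "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games", *Games and Economic Behavior* **29** (1999), 36–72.

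Bernat, J. & Llibre, J. (1996): "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3", *Dynamics of Continuous, Discrete and Impulsive Systems* **2**, 337–379.

Blondel, V. & Nesterov, Y. (2009): "Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices", *SIAM Journal on Matrix Analysis and Applications* **31**, 865–876.

Castañeda, Á. & Rebollo-Perdomo, S. (2026): "A family of Hurwitz polynomial vector fields in $\mathbf R^3$ having non-constant periodic orbits", arXiv:2610.09176.

Cima, A., van den Essen, A., Gasull, A., Hubbers, E. & Mañosas, F. (1997): "A polynomial counterexample to the Markus–Yamabe conjecture", *Advances in Mathematics* **131**, 453–457.

"A counterexample to a conjecture on the global exponential stability of linear-threshold networks" (2026), arXiv:2612.10134.

Daneri, S. & Székelyhidi, L. (2017): "Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations", *Archive for Rational Mechanics and Analysis* **224**, 471–514.

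Fudenberg, D. & Kreps, D. (1993): "Learning mixed equilibria", *Games and Economic Behavior* **5**, 320–367.

Gale, D. & Nikaidô, H. (1965): "The Jacobian matrix and global univalence of mappings", *Mathematische Annalen* **159**, 81–93.

Gasull, A. (2020): "Some open problems in low dimensional dynamical systems", arXiv:2012.02524.

Hirsch, M.W. & Pugh, C.C. (1988): "Cohomology of chain recurrent sets", *Ergodic Theory and Dynamical Systems* **8**, 73–80.

Hofbauer, J. & Sandholm, W. (2002): "On the global convergence of stochastic fictitious play", *Econometrica* **70**, 2265–2294.

Jordan, J.S. (1993): "Three problems in learning mixed-strategy Nash equilibria", *Games and Economic Behavior* **5**, 368–386.

Li, M.Y. & Muldowney, J.S. (1995): "On R. A. Smith's autonomous convergence theorem", *Rocky Mountain Journal of Mathematics* **25**, 365–379.

Pemantle, R. (1990): "Nonconvergence to unstable points in urn models and stochastic approximations", *Annals of Probability* **18**, 698–712.

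Smith, R.A. (1986): "Some applications of Hausdorff dimension inequalities for ordinary differential equations", *Proceedings of the Royal Society of Edinburgh A* **104**, 235–259.
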